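# Sharp error exponents for PageRank Nibble on the sparse directed stochastic block model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove matching lower and upper bounds for the error of PageRank Nibble on the directed stochastic block model with two equal communities, edge probabilities $a/n$ and $b/n$, and a fixed fraction of one community chosen at random as seeds. Our main results assume that $a>2$ is fixed and that $1/n\le b\le b_0$ for a small constant $b_0$, and they count mistakes among the vertices reachable from the seeds. For a fixed damping factor $c$ and the best threshold, the expected number of mistakes is of order $nb^{\gamma(c)}$, with an explicit $\gamma(c)<1$. Thus a cut of bounded expected size already causes polynomially many mistakes in expectation. The exponent is strictly decreasing in $c$. No rule that is monotone in the random walk landing probabilities improves on $\gamma(0+)$, which is attained by thresholding the distance from the seeds. With seeds in both communities, comparing two PageRank vectors achieves the optimal order $nb$. Separately, for the limiting PageRank distribution, we find the exact exponential rate of the error as $a+b\to\infty$ with $a/b>1$ fixed.

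**Keywords:** PageRank Nibble · directed stochastic block model · weighted branching processes · community detection.

## 1 Introduction

In many large networks some members of a community are known, and one would like to find the others cheaply. A standard approach is to let mass diffuse from the known vertices, called seeds, and to keep the vertices that receive the most. PageRank Nibble [1] does this with personalized PageRank. For undirected graphs, the authors of [13] bound the misclassified fraction of a cluster's volume by a quantity that is linear in its conductance, for a given internal connectivity. For block models with growing degrees, PageRank and more general combinations of landing probabilities are analyzed in [2,9,11].

In [3], Banerjee, Deka and Olvera-Cravioto study the directed stochastic block model (dSBM) with bounded average degrees. They identify the limiting PageRank distribution and bound the misclassification probabilities by Chebyshev's inequality. Their bounds consist of terms of order $1/(a+b)$ and a term that does not decay with the degree. They observe that the algorithm improves as $a+b$ grows and as $b/a$ shrinks, and they recommend a damping factor bounded away from 0 and 1. They also ask whether seeds from both communities would strengthen the inference. They give no lower bounds.

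We determine the true error in both limits. When $a+b\to\infty$ with $a/b>1$ fixed, it decays exponentially, and we compute the rate. Most of the paper concerns small $b$ with $a>2$ fixed, a limit that the hypothesis $e^{-(a+b)/2}<b/4a$ of [3, Theorem 2] excludes. There, a constant fraction of the community cannot be reached from the seeds and is always missed. One might expect the remaining mistakes to be proportional in number to the edges between the communities. We show that they are polynomially more numerous for every tuning of the algorithm, and that seeds from the second community remove this loss.

The reason is a conflict between two kinds of vertices. Some members of the community are connected to the seeds only by a long thin path, and have very small scores. A threshold low enough to accept them also accepts a large tree of outsiders behind each edge that leaves the community. Both counts are powers of the threshold, and balancing them gives $\gamma(c)$.

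The first mechanism is due to Cai and Perarnau [4]. For the directed configuration model with bounded degrees, they show that thin in-neighborhoods and light paths give the stationary distribution a polynomial lower tail, which they find up to a factor $n^{o(1)}$. Our exponent $\beta$ is the analogue of theirs for seeded PageRank. Equations like those defining our exponents are standard in renewal theory on trees [7], and our graph exploration follows [3,10]. To our knowledge, the error exponents, the barrier for monotone rules, and the separation between one and two seed sets are new.

## 2 Main Results

Let $n=2N$, and split the vertex set $V_n$ uniformly at random into communities $\mathcal C_1,\mathcal C_2$ of size $N$. Each ordered pair of distinct vertices is an edge independently, with probability $a/n$ inside a community and $b/n$ otherwise. Edges of the second kind are *cross edges*. Fix $s\in(0,1)$. The seed set $\mathcal S$ is a uniform subset of $\mathcal C_1$ of size $\lfloor sN\rfloor$, chosen independently of the edges. Write $D_u$ for the out-degree of $u$. The algorithm of [3] has two steps.

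1. For a damping factor $c\in(0,1)$, solve $R_v=c\sum_{u\to v}R_u/D_u+(1-c)1(v\in\mathcal S)$.
2. For a threshold $x\ge0$, return $\hat{\mathcal C}(x,c)=\{v:R_v>x\}$.

Vertices that cannot be reached from $\mathcal S$ have score zero. We do not charge for missing them, and define
$$\operatorname{Err}(A)=\#\{v\in\mathcal C_1\setminus A: v\text{ is reachable from }\mathcal S\}+|A\cap\mathcal C_2|.$$

Except in Theorem 4, we assume that
$$d:=a/2>1\ \text{ is fixed},\qquad 1/n\le b\le b_0. \tag{1}$$
Here $b_0$ is a sufficiently small constant. The positive constants $b_0,\delta,K$ depend only on $a$ and $s$, while $\delta_c,K_c$ may also depend on $c$. Their values may change from line to line.

Let $D-1$ be Poisson with mean $d$, and let $g(t)=(1-s)e^{-d(1-t)}$. Since $g$ is convex and $g(1)<1$, it has a unique fixed point $q\in(0,1)$, and $\rho:=g'(q)=dq<1$. For $c\in(0,1]$, define $\alpha,\beta>0$ by
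$$d\,\mathbb E[(c/D)^\alpha]=1,\qquad \rho\,\mathbb E[(D/c)^\beta]=1. \tag{2}$$
We have $\alpha<1$, because $d\,\mathbb E[1/D]=1-e^{-d}$. Set
$$\gamma(c)=\frac{\beta}{\alpha+\beta},\qquad \gamma_0=\frac{\log(1/\rho)}{\log(d/\rho)}<1 .$$
Lemma 6 shows that $\gamma$ is strictly decreasing, with $\gamma(0+)=\gamma_0$.

**Theorem 1.** *Assume (1), and let $c\in(0,1)$.*

*(a) With probability at least $1-e^{-\delta nb}-b^\delta$,*
$$\min_{x\ge0}\operatorname{Err}(\hat{\mathcal C}(x,c))\ge\delta nb^{\gamma(c)}.$$

*(b) Let $x_*=(1-c)b^{1/(\alpha+\beta)}$. For every $x\in[x_*,2x_*]$,*
$$\mathbb E\operatorname{Err}(\hat{\mathcal C}(x,c))\le K_c\,nb^{\gamma(c)}.$$

The probability in (a) is bounded away from zero, so the lower bound also holds in expectation. It covers thresholds chosen after seeing the graph, such as quantiles of the scores. Its constants do not depend on $c$, so $c$ may vary with $n$ and $b$. At $b=1/n$ the expected number of cross edges is $1/2$, yet for fixed $c$ the expected number of mistakes at the best threshold is of order $n^{1-\gamma(c)}$.

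For fixed $a,b,c,s$, Theorem 1 of [3] states that the score of a uniform vertex of $\mathcal C_i$ converges in distribution to a variable $\mathcal R^{(i)}$, whose description we recall in (9). The best possible bound on the sum of the two misclassification probabilities in [3, Theorem 2] is therefore
$$\mathsf e(a,b,c)=\inf_{x\ge0}\left\{\mathbb P(\mathcal R^{(1)}\le x)+\mathbb P(\mathcal R^{(2)}>x)\right\}.$$

**Corollary 1.** *For $a>2$, $0<b\le b_0$ and $c\in(0,1)$,*
$$q+\delta b^{\gamma(c)}\le \mathsf e(a,b,c)\le q+K_cb^{\gamma(c)}.$$

*Proof.* By Lemmas 1 and 2 below, a vertex of $\mathcal C_1$ is unreachable with probability $q+O(b)$. At finite $n$, the two misclassification probabilities thus add up to $q+O(b)+\mathbb E\operatorname{Err}/N$. Apply Theorem 1, note that $\gamma(c)<\gamma_0<1$, and let $n\to\infty$ at continuity points $x$ of the limiting laws. The lower bound extends to all $x\ge0$ by right-continuity. ∎

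The missed vertices are not confined to the periphery of the graph.

**Proposition 1.** *There is $\zeta=\zeta(a)>0$ with the following property. Under (1), with $b_0$ now depending on $c$, the expected number of $v\in\mathcal C_1$ that have $0<R_v\le x_*$ and lie in a strongly connected component of size at least $\zeta N$ is at least $\delta_c nb^{\gamma(c)}$.*

Next we ask whether another diffusion can do better. Define the unnormalized landing probabilities
$$L_k(v)=\sum_{\mathcal S\ni u_0\to\cdots\to u_k=v}\ \prod_{i<k}\frac1{D_{u_i}},\qquad k\ge0.$$
Call $A\subseteq V_n$ *monotone* if it contains $v'$ whenever it contains some $v$ with $L_k(v)\le L_k(v')$ for all $k$. Every set $\{v:\sum_k\omega_kL_k(v)>x\}$ with $\omega_k\ge0$ is monotone. This includes PageRank, the heat kernel, and the nonnegative weightings in [9,11] without degree normalization, even if the weights are tuned using the true labels.

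**Theorem 2.** *Assume (1). With probability at least $1-e^{-\delta nb}-b^\delta$, every monotone set $A$ satisfies $\operatorname{Err}(A)\ge\delta nb^{\gamma_0}$. Conversely, let $k_*=\lceil\log(1/b)/\log(d/\rho)\rceil$. The monotone set $A_*$ of vertices within directed distance $k_*$ from $\mathcal S$ satisfies $\mathbb E\operatorname{Err}(A_*)\le Knb^{\gamma_0}$.*

The next theorem gives two ways past this barrier. The first answers the question of [3] about seeds from both communities, in the regime (1).

**Theorem 3.** *Assume (1). Fix $s'\in(0,1)$, and let $\mathcal S'$ be an independent uniform subset of $\mathcal C_2$ of size $\lfloor s'N\rfloor$. Constants may also depend on $s'$.*

*(a) Let $R'$ be the PageRank vector with seed set $\mathcal S'$ and the same damping factor $c$. Then $\mathbb E\operatorname{Err}(\{v:R_v>R'_v\})\le K_c\,nb$.*

*(b) Every set $A$ computed from the graph, $\mathcal S$ and $\mathcal S'$ has $\mathbb E\operatorname{Err}(A)\ge\delta nb$.*

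*(c) Accept $v$ when a backward breadth-first search from $v$, with random ties, finds a vertex of $\mathcal S$ among its first $\lceil s^{-1}\log(1/b)\rceil$ vertices. This rule does not use $\mathcal S'$, and its expected error is at most $Knb\log(1/b)$.*

Finally, we turn to large degrees. For $\theta\in(1/2,1)$, put
$$h_{1,2}=\frac s2\left(\frac c{1-c}\pm\frac{c(2\theta-1)}{1-c(2\theta-1)}\right),\qquad f_1(t)=(1-s+se^t)e^{th_1},\qquad f_2(t)=e^{th_2}.$$
Let $\Lambda_i=\theta f_i+(1-\theta)f_{3-i}-1$ and $\Lambda_i^*(x)=\sup_t\{tx-\Lambda_i(t)\}$.

**Theorem 4.** *Fix $c,s\in(0,1)$ and $\theta\in(1/2,1)$, and let $a=2\nu\theta$, $b=2\nu(1-\theta)$. Then*
$$\lim_{\nu\to\infty}-\frac1\nu\log \mathsf e(a,b,c)=I:=\min_x\max\{\Lambda_1^*(x),\Lambda_2^*(x)\},$$
*and $0<I\le1-2\sqrt{\theta(1-\theta)}$.*

## 3 Proofs

Give a walk $u_0\to\cdots\to u_k$ the *weight* $\prod_{i<k}c/D_{u_i}$. Then $H_v:=R_v/(1-c)$ is the total weight of the walks from $\mathcal S$ to $v$. We use two facts throughout. The walks starting at a given vertex have total weight at most $1/(1-c)$. Deleting vertices, and recomputing out-degrees, can only increase the weight of a surviving walk.

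Write $\gamma=\gamma(c)$ and $y=b^{1/(\alpha+\beta)}$. Then
$$y^\beta=by^{-\alpha}=b^\gamma,\qquad \rho^{k_*}\asymp bd^{k_*}\asymp b^{\gamma_0}. \tag{3}$$
By Lemma 6, whose proof uses only (2), we have $0<\gamma(1)<\gamma<\gamma_0$. Let $D_1,D_2,\dots$ be independent copies of $D$, let $w_k=\prod_{i\le k}c/D_i$, and let $\mu$ be a median of $\prod_{1\le i<k_*}1/D_i$.

We explore in-neighborhoods by the following *search* from a vertex $v$. To *discover* a vertex is to reveal its out-edges and whether it is a seed. To *process* it is to reveal its in-edges and discover their undiscovered tails in random order. Initially only $v$ is discovered. Each step selects a discovered, unprocessed vertex, stops if it is a seed, and processes it otherwise. The search also stops if there is nothing to select. The *extended* search processes the final seed before stopping.

Vertices are selected either breadth first or *heaviest first*, according to the weight of their discovered path to $v$. Ties are broken by order of discovery. The *size* of a search is the number of discovered vertices plus the sum of their out-degrees. It bounds the number of *touched* vertices, meaning the discovered ones and their out-neighbors. A search is *clean* if it reveals no cross edge, and the discovered vertices span only the edges through which they were discovered.

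Let $\mathcal T$ be a Poisson$(d)$ Galton–Watson tree, directed toward its root. Independently, each node is a seed with probability $s$ and has an out-degree mark. The mark is distributed as $D$, except at the root, where it is distributed as $D-1$. The same searches can be run on $\mathcal T$.

**Lemma 1.** *Any of these searches from $v\in\mathcal C_1$ can be coupled with the search on $\mathcal T$ so that, with probability at least $1-Kb$, it is clean and has the same outcome. Conditionally on an earlier search of size $\sigma$ that did not touch $v$, this holds with probability at least $1-K(1+\sigma)b$. Each moment of the size of the search on $\mathcal T$ is bounded uniformly in $c$.*

*Proof.* Suppose that the total size revealed before a step is $m\ge1$. The processed vertex has $\operatorname{Bin}(N-O(m),d/N)$ new in-neighbors in $\mathcal C_1$. When one of these is discovered, with $m$ updated accordingly, it has $1+\operatorname{Bin}(N-O(m),d/N)$ out-neighbors in $\mathcal C_1$, and it is a seed with probability $s+O(m/n)$. These laws are within $O(m/n)$ of those in $\mathcal T$ in total variation.

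The step reveals a cross edge with probability $O(b)$. It meets a previously touched vertex with probability $O(m/n)$. Since $1/n\le b$, the step fails with probability at most $Kmb$. The same bound applies to the initial discovery of $v$.

On $\mathcal T$, the selection order of the unstopped search is independent of the seeds. Given the shape and the marks, step $j$ is therefore reached with probability at most $(1-s)^{j-1}$. The size before that step is at most a sum of $j$ independent variables with bounded moments. This proves the last claim, and bounds the failure probability by $\sum_j(1-s)^{j-1}K(\sigma+j)b$. ∎

Let $q_k$ be the probability that $\mathcal T$ has no seed at depth less than $k$. Let $F_k$ be the event that there is no such seed and that generation $k$ consists of a single node, which is a seed.

**Lemma 2.** *We have $0\le q_k-q\le K\rho^k$ and $\mathbb P(F_k)\ge\delta\rho^k$. Moreover, $U(x):=\sum_{k\ge0}\rho^k\,\mathbb P(w_k\le x)$ satisfies $U(x)\le K_cx^\beta$ for $x>0$, and $U(x)\ge\delta x^\beta$ for $0<x\le1$.*

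*Proof.* We have $q_0=1$ and $q_{k+1}=g(q_k)$. Convexity gives $0\le q_k-q\le r^k$, where $r=(g(1)-q)/(1-q)<1$. Also
$$q_{k+1}-q\le g'(q_k)(q_k-q)=\rho\, e^{d(q_k-q)}(q_k-q).$$
Multiplying these inequalities gives the first bound.

Let $e_k$ be the probability that $\mathcal T$ has no seeds and generation $k$ is empty. Then $e_0=0$ and $e_{k+1}=g(e_k)$, so $e_k\ge q(1-\rho^k)$ by convexity. Poisson thinning of the root's children gives
$$\mathbb P(F_{k+1})=(1-s)\,d\,\mathbb P(F_k)\,e^{-d(1-e_k)}=d\,e_{k+1}\mathbb P(F_k).$$
Hence $\mathbb P(F_k)\ge s\rho^k\prod_{j\ge1}(1-\rho^j)$.

Now tilt the law of each $D_i$ by $\rho(D_i/c)^\beta$, which has mean one by (2). Since $w_{k+1}\le cw_k$,
$$U(x)=\tilde{\mathbb E}\sum_kw_k^\beta\,1(w_k\le x)\le\frac{x^\beta}{1-c^\beta}.$$

For the lower bound, keep only the first $k$ with $w_k<x$. The sequence $\beta\log(1/w_k)$ is a random walk with positive steps distributed as $X=\beta\log(D/c)$. Lorden's inequality [12] states that the mean overshoot of such a walk over any nonnegative level is at most $\tilde{\mathbb E}X^2/\tilde{\mathbb E}X$. By Jensen's inequality,
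$$U(x)\ge x^\beta\exp\left(-\tilde{\mathbb E}X^2/\tilde{\mathbb E}X\right).$$
The ratio is bounded uniformly in $c$. Indeed, $\tilde{\mathbb E}e^{-X}=\rho$ gives $\tilde{\mathbb E}X\ge\log(1/\rho)$. By (2), both $c^{-\beta}$ and $\mathbb ED^\beta$ are at most $1/\rho$. Thus $\beta\le K$, and $\tilde{\mathbb E}X^2\le2\tilde{\mathbb E}e^X=2\rho c^{-2\beta}\mathbb ED^{2\beta}\le K$. ∎

The next two lemmas produce the two conflicting kinds of vertices.

**Lemma 3.** *Each of the following holds with probability at least $1-b^\delta$.*

*(i) At least $\delta nb^\gamma$ vertices $v\in\mathcal C_1$ have $0<H_v\le y$.*

*(ii) At least $\delta nb^{\gamma_0}$ vertices $v\in\mathcal C_1$ have $0<L_{k_*}(v)\le\mu$ and $L_k(v)=0$ for all $k\ne k_*$.*

*Proof.* Call $\mathcal T$ *$k$-thin* if $F_k$ holds and the seed at depth $k$ has no children. These events are disjoint, are independent of the marks, and have probabilities $e^{-d}\mathbb P(F_k)$. An extended breadth-first search reveals the whole of a thin tree. If the search from $v$ is clean and has a thin outcome, there is exactly one walk from $\mathcal S$ to $v$.

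For (i), let $\mathcal E$ be the event that $\mathcal T$ is thin and its seed has weight at most $y$. Then $\pi:=\mathbb P(\mathcal E)\ge\delta U(y)\ge\delta b^\gamma$. For (ii), let $\mathcal E$ be the event that $\mathcal T$ is $k_*$-thin and its root has $L_{k_*}\le\mu$. Then $\pi\ge e^{-d}\mathbb P(F_{k_*})/2$. In both cases $\pi\ge\delta b^{\gamma_0}$.

Put $\eta=(1-\gamma_0)/2$. Let $Z$ count the $v\in\mathcal C_1$ whose extended breadth-first search is clean, has size at most $b^{-\eta}$, and has outcome in $\mathcal E$. Lemma 1, including its moment bound, gives $\mathbb EZ=N(\pi+O(b))$. Conditionally on one successful search, the same lemma bounds the mean of $Z$ by
$$b^{-\eta}+N(\pi+Kb^{1-\eta})\le N(\pi+K'b^{1-\eta}).$$
Hence $\operatorname{Var}Z/(\mathbb EZ)^2\le Kb^{1-\eta}/\pi\le Kb^\eta$, and Chebyshev's inequality completes the proof. ∎

**Lemma 4.** *Each of the following holds with probability at least $1-e^{-\delta nb}-b^\delta$.*

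*(i) At least $\delta nb^\gamma$ vertices $v\in\mathcal C_2$ have $H_v>y$.*

*(ii) At least $\delta nb^{\gamma_0}$ vertices $v\in\mathcal C_2$ have $L_{k_*}(v)\ge\mu$.*

*Proof.* Call a seed a *leak* if it has exactly one out-edge and this is a cross edge. Seeds are leaks independently, each with probability at least $\delta b$.

Let $\varepsilon=1/\log(1/b)$, and define a branching tree $\mathcal T^+$ as follows. Each node has out-degree $\Delta=\Delta'+\Delta''$, where $\Delta'\sim\operatorname{Bin}(N-1,a/n)$ and $\Delta''\sim\operatorname{Bin}(N,b/n)$ are independent. Each of the first $\Delta'$ edges independently produces a child with probability $1-\varepsilon$. The root has weight 1, and a child has $c/\Delta$ times the weight of its parent. By size-biasing, for bounded $f$,
$$\mathbb E\sum_{\text{children}}f(\Delta)=d'\,\mathbb Ef(D'),\qquad d'=(1-\varepsilon)(N-1)\frac an, \tag{4}$$
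where $D'=1+\operatorname{Bin}(N-2,a/n)+\operatorname{Bin}(N,b/n)$ is within $Kb$ of $D$ in total variation.

For (i), prune $\mathcal T^+$ to the nodes of weight greater than $z:=y/c$. Since $c^\alpha\ge1/d$, we have $z^{-\alpha}\ge b^{\gamma-1}/d>1$, so the root survives. For (ii), prune to the generations $0,\dots,k_*-1$.

*Embedding.* Explore $\mathcal C_2$ forward from the leaks. Reveal out-degrees first, and then reveal, one at a time, the heads of the edges that the pruning allows. While fewer than $\varepsilon N$ vertices have been seen, each head is new with conditional probability at least $1-\varepsilon$. Keep only new heads, and use an extra coin to make the probability of keeping a head exactly $1-\varepsilon$. Continue only from kept heads. If $\varepsilon N$ vertices have been seen, finish the construction with independent randomness.

In this way each seed independently produces a copy of the pruned tree with probability at least $\delta b$. Unless $\varepsilon N$ vertices are seen, these copies are disjointly embedded in $\mathcal C_2$, with the correct out-degrees.

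*Part (i).* Let $\varphi_0(t)=d\,\mathbb E(c/D)^{\alpha t}$ and $\varphi(t)=d'\,\mathbb E(c/D')^{\alpha t}$. Then $|\varphi-\varphi_0|\le K\varepsilon$ on $[0,\infty)$.

The number $p=(c/2)^\alpha$ is at least $1/(2d)$. It is at most $1-\delta$, because $d\,\mathbb Ep^D\le d\,\mathbb E(c/D)^\alpha=1$. The event $D=2$ alone therefore gives $-\varphi_0'\ge\delta$ on $[0,3]$, uniformly in $c$. Since $\varphi_0(1)=1$, there is $t$ with
$$|t-1|\le K\varepsilon,\qquad\varphi(t)=1,\qquad\varphi(2t)\le1-\delta.$$
Put $\alpha'=t\alpha$. By the choice of $\varepsilon$, we have $z^{-\alpha'}\ge\delta b^{\gamma-1}$.

Let $Y$ be the number of nodes $u\in\mathcal T^+$ with weight $w_u>z$, and let $\mathcal L$ be the set of their children with weight at most $z$. Both are finite, since $c<1$. Writing $\xi_u$ for the sum of $(c/\Delta_u)^{\alpha'}$ over the children of $u$, we have
$$W:=\sum_{u\in\mathcal L}w_u^{\alpha'}=1+\sum_{u:\,w_u>z}w_u^{\alpha'}(\xi_u-1).$$
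By (4), $\mathbb E\xi_u=1$, so the terms are martingale differences in breadth-first order. Also $\mathbb E\xi_u^2\le K$. Thus $\mathbb EW=1$ and $\operatorname{Var}W\le K\sum_k\varphi(2t)^k\le K$. The Paley–Zygmund inequality gives $\mathbb P(W\ge1/2)\ge2\delta_1$ for some $\delta_1=\delta_1(a,s)>0$.

On this event, $|\mathcal L|\ge z^{-\alpha'}/2$. On $\{Y\le m\}$, the number $|\mathcal L|$ is at most the sum of the first $m$ terms of an i.i.d. sequence of offspring numbers, and this sum has mean at most $dm$. Take $m=\lfloor\delta_1z^{-\alpha'}/(2d)\rfloor$. Markov's inequality gives $\mathbb P(W\ge1/2,\,Y\le m)\le\delta_1$. Hence $\mathbb P(Y\ge\delta b^{\gamma-1})\ge\delta_1$.

By the Chernoff bound, with probability at least $1-e^{-\delta nb}$, at least $\delta nb$ copies are this large. The number of seen vertices is then at least $\min\{\varepsilon N,\delta nb^\gamma\}$, which is of order $nb^\gamma$. Every seen vertex has $H_v>cz=y$, proving (i).

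*Part (ii).* Let $Z$ count the nodes in generation $k_*-1$ for which the product of $1/\Delta$ over the strict ancestors is at least $\mu$. By (4) and the second moment formula for a supercritical Galton–Watson process,
$$\mathbb EZ\ge(d')^{k_*-1}\left(\tfrac12-Kk_*b\right),\qquad\mathbb EZ^2\le K(d')^{2(k_*-1)}.$$
Since $k_*\varepsilon\le K$, we have $(d')^{k_*}\ge\delta d^{k_*}$. Thus $\mathbb P(Z\ge\delta d^{k_*})\ge\delta$. As before, with probability at least $1-e^{-\delta nb}$ the copies contain at least $\delta nbd^{k_*}\asymp nb^{\gamma_0}$ such nodes. When embedded, each has $L_{k_*}\ge\mu$.

The expected number of seen vertices is at most $Knbd^{k_*}$. The embedding therefore fails with probability at most $Kb^{\gamma_0}/\varepsilon\le b^\delta$. ∎

We now show that Lemma 4(i) is sharp. Since $b$ may be as small as $1/n$, the relevant neighborhoods can have polynomial size and need not be trees.

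**Lemma 5.** $\mathbb E\,\#\{v\in\mathcal C_2:H_v>y\}\le K_c\,nby^{-\alpha}$.

*Proof.* Let $\psi(t)=\min\{t,1\}$. This function is subadditive, and $\psi(\lambda t)\le\lambda\psi(t)$ for $\lambda\ge1$. In a random digraph on $m\le N$ vertices with edge probability $a/n$, let $\Gamma(z,v)$ be the total weight of the walks from $z$ to $v$. Set
$$T_m(x)=\mathbb E\sum_v\psi\big(\Gamma(z,v)/x\big)\le\frac1{(1-c)x}.$$
We first prove that
$$T_N(y)\le K_cy^{-\alpha}. \tag{5}$$

Define $\Gamma'$ in the same way for the graph with $z$ deleted, and let $h(v)=\sum_{z\to z'}(c/D_z)\Gamma'(z',v)$, with $h(z)=0$. Splitting a walk at its last visit to $z$ gives
$$\Gamma(z,v)\le\Gamma(z,z)\big(1(v=z)+h(v)\big).$$
In particular,
$$\Gamma(z,z)\le1+\sum_{u\to z}\Gamma(z,u)\le1+\frac1{1-c}\sum_{u\to z}h(u).$$
The function $h$ is independent of the edges into $z$, and its sum is at most $1/(1-c)$. Hence $\mathbb E[\Gamma(z,z)\mid h]\le1+K_c/n$. The properties of $\psi$ now give
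$$T_m(x)\le(1+K_c/n)\left(1+d\,\mathbb E\,T_{m-1}(xD^{(m)}/c)\right), \tag{6}$$
where $D^{(m)}=1+\operatorname{Bin}(m-2,a/n)$.

We compare $T_m$ with $T(x)=(1-c)^{-1}\sum_{k\ge0}d^k\,\mathbb E\psi(w_k/x)$. Tilting each $D_i$ by $d(c/D_i)^\alpha$, and using $w_{k+1}\le cw_k$, gives
$$(1-c)T(x)=\hat{\mathbb E}\sum_kw_k^{-\alpha}\psi(w_k/x)\le x^{-\alpha}\left(\frac1{1-c^\alpha}+\frac1{1-c^{1-\alpha}}\right).$$
The function $T$ is nonincreasing. For $x\ge1$ it satisfies $T(x)\ge T_m(x)$, and for $x\le1$ it satisfies $T(x)\ge1+d\,\mathbb ET(xD/c)$.

Let $J=\lceil\log y/\log c\rceil\le K_c\log n$. We may assume $J<N/2$, since otherwise $n\le K_c$ and (5) is trivial. For $m\ge N-J$, the total variation distance between $D^{(m)}$ and $D$ is at most $KJ/n$. Replacing one by the other thus changes $\mathbb ET(xD/c)$ by at most $KJT(x)/n$. Induction on $j$ in (6) yields
$$T_{N-J+j}(x)\le(1+K_cJ/n)^j\,T(x),\qquad x\ge c^j,\quad 0\le j\le J.$$
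Taking $j=J$ proves (5).

Return to the dSBM, and let $\Gamma$ refer to the graph induced on $\mathcal C_2$. For $u\in\mathcal C_1$, let $H_u^\circ$ be the weight of the walks from $\mathcal S$ to $u$ that visit $u$ only at their end. Then $H_u\le H^\circ_u/(1-c)$ and $\sum_uH_u^\circ\le N/(1-c)$. Splitting walks at their last cross edge gives
$$\sum_{v\in\mathcal C_2}\psi(H_v/y)\le\sum_{u\in\mathcal C_1,\,z\in\mathcal C_2}1(u\to z)\left(1+\frac{H_u^\circ}{1-c}\right)\sum_{v\in\mathcal C_2}\psi\big(\Gamma(z,v)/y\big).$$
Neither $H_u^\circ$ nor $\Gamma$ depends on the out-edges of $u$, so in expectation each indicator may be replaced by $b/n$. The sum over $u$ is then at most $K_cN$ deterministically. The result is at most $K_c(b/n)N^2T_N(y)$, and (5) completes the proof. ∎

We can now prove the main results.

*Proof of Theorem 1.* If $x\ge(1-c)y$, all the vertices of Lemma 3(i) are missed. Otherwise all those of Lemma 4(i) are accepted. This proves (a).

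For (b), run a breadth-first search from $v\in\mathcal C_1$. If it is clean and finds no seed, then $H_v=0$. If it finds a seed, then $H_v$ is at least the weight of that seed's path. On $\mathcal T$, the first seed has depth $k$ with probability at most $q_k-q$. Given this, its weight is distributed as $w_k$, because the search ignores the marks. By Lemmas 1 and 2,
$$\mathbb P(0<H_v\le2y)\le KU(2y)+Kb\le K_cb^\gamma.$$
Combine this with Lemma 5 and (3). ∎

*Proof of Theorem 2.* Each vertex of Lemma 4(ii) dominates each vertex of Lemma 3(ii) in every coordinate $L_k$. A monotone set therefore contains all of the former or none of the latter. This proves the lower bound.

By Lemmas 1 and 2, a vertex of $\mathcal C_1$ is reachable but outside $A_*$ with probability at most $K\rho^{k_*}+Kb$. Each vertex of $A_*\cap\mathcal C_2$ is reached from a cross edge by a path in $\mathcal C_2$ of length less than $k_*$. Counting such paths gives $\mathbb E|A_*\cap\mathcal C_2|\le Knbd^{k_*}$. Now use (3). ∎

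*Proof of Proposition 1.* We use Karp's theorem [8]: if the mean degree of a binomial random digraph tends to $d>1$, then with probability tending to one it has a strongly connected component containing a fraction at least $2\zeta$ of the vertices, where $\zeta=\zeta(d)>0$.

Let $C_1=2/(\zeta(1-c))$ and $C_2=(1+C_1)/(1-c)$. Run the unextended breadth-first search from $v$, and let $B$ be its discovered set. Consider the event that the search is clean, $|B|\le\sqrt n$, $D_v\ge1$, some $F_k$ holds, and the seed $u$ has weight $w_u\le y/C_2$. By Lemmas 1 and 2, its probability is at least $\delta U(y/C_2)-Kb\ge\delta_cb^\gamma$.

Condition on such a search. The edges outside $B$, and those from outside $B$ into $u$, are unrevealed. By Karp's theorem and symmetry, with probability at least $\zeta/2$ a given out-neighbor of $v$ lies in a strongly connected subset $\mathcal K\subseteq\mathcal C_1\setminus B$ of size at least $\zeta N$.

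Let $\bar H$ denote $H$ computed with $B$ deleted. Since $\sum_z\bar H_z\le N/(1-c)$, at least half of $\mathcal K$ has $\bar H_z\le C_1$. With probability at least $\delta$, the seed $u$ has exactly one in-edge, and it comes from such a vertex. Then $v$ is in the strongly connected component containing $\mathcal K$. Splitting walks at their first visit to $u$ gives $H_u\le C_2$, and so $0<H_v=w_uH_u\le y$. ∎

*Proof of Theorem 3.* (a) Let $H'=R'/(1-c)$. The roles of the two communities can be interchanged, so it suffices to show that, for $v\in\mathcal C_1$,
$$\mathbb P(H'_v\ge H_v,\ H'_v>0)\le K_cb. \tag{7}$$
Run the unextended heaviest-first search from $v$. At a cost of $Kb$, assume that the coupling of Lemma 1 succeeds. If no seed is found, all vertices that can reach $v$ lie in $\mathcal C_1$, and $H'_v=0$.

Otherwise the search stops at a seed of weight $M\le H_v$. Let $B$ be the discovered set and $F\subseteq B$ its unprocessed part. Each $u\in F$ has weight $w_u\le M$. Expanding the PageRank equation at the processed vertices gives
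$$H'_v=\sum_{u\in F}w_uH'_u\le M\sum_{u\in F}H'_u.$$
The event in (7) therefore implies $\sum_{u\in F}H'_u\ge1$, however small $M$ is.

Let $H''$ denote $H'$ computed with $B$ deleted. A walk from $\mathcal S'$ can first enter $B$ only through $F$. Hence
$$\sum_{u\in F}H'_u\le\frac1{1-c}\sum_{z\notin B,\ u\in F}1(z\to u)H''_z. \tag{8}$$
Given the search, these indicators are unrevealed and independent of $H''$. We always have $\sum_zH''_z\le N/(1-c)$. The same first-entry argument, applied to $\mathcal C_1\setminus B$ in the graph with $B$ deleted, gives
$$\mathbb E\Big[\sum_{z\in\mathcal C_1\setminus B}H''_z\ \Big|\ \text{search}\Big]\le\frac{N^2b}{n(1-c)^2}.$$
Edges into $F$ have probability $a/n$ from $\mathcal C_1$ and $b/n$ from $\mathcal C_2$. The right side of (8) thus has conditional mean at most $K_cb|F|$. Markov's inequality and the moment bound of Lemma 1 prove (7).

(b) Given the graph and both seed sets, the posterior probability of a balanced partition consistent with the seeds is proportional to $\kappa^{\#\text{cross edges}}$, where $\kappa=b(n-a)/(a(n-b))\asymp b$.

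Let $v$ be a non-seed whose weakly connected component is a single edge from a vertex of $\mathcal S$ to $v$. Reveal all labels except those of $v$ and of the isolated non-seeds, and let $m_i$ be the number of remaining labels equal to $i$. The conditional odds that $v\in\mathcal C_2$ are $\kappa m_2/m_1$. If $m_1,m_2\ge\delta n$, every rule errs at $v$ with conditional probability at least $\delta b$.

The number of such $v$, and the number of isolated non-seeds in each community, have means of order $n$ and variances $O(n)$. All three counts are therefore at least $\delta n$ with probability at least $1/2$. Summing over $v$ proves (b).

(c) Let $m=\lceil s^{-1}\log(1/b)\rceil$. By Lemma 1, a vertex of $\mathcal C_1$ is reachable and rejected with probability at most $(1-s)^m+Kb\le(K+1)b$. A vertex of $\mathcal C_2$ is accepted only if its search meets an edge from $\mathcal C_1$ into $\mathcal C_2$ within $m$ steps. This has probability at most $mb/2$. ∎

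*Proof of Theorem 4.* In [3, Theorem 1], $\mathcal R^{(i)}$ is the PageRank of a type $i$ root of a two-type Galton–Watson tree. The variables $\mathcal H^{(i)}=\mathcal R^{(i)}/(1-c)$ are obtained by iterating, from zero, the equations
$$\mathcal H^{(i)}\stackrel d=\mathcal Q^{(i)}+cX^{(i)},\qquad X^{(i)}=\sum_j\mathcal H_j/\mathcal D_j. \tag{9}$$
The sum has a Poisson$(\nu\theta)$ number of terms of type $i$ and a Poisson$(\nu(1-\theta))$ number of the other type. Also $\mathcal D_j-1$ is Poisson$(\nu)$, $\mathcal Q^{(1)}$ is Bernoulli$(s)$, and $\mathcal Q^{(2)}=0$. All these variables are independent.

Let $C=2/(1-c)$, and choose $t_0>0$ such that $e^u-1\le(1+c)u/(2c)$ on $[0,Ct_0]$. Since $\nu\mathbb E[1/\mathcal D]=1-e^{-\nu}\le1$, induction over the iterations gives, for both types,
$$\log\mathbb Ee^{t\mathcal H}\le t+\nu\,\mathbb E\big[e^{Cct/\mathcal D}-1\big]\le Ct,\qquad0\le t\le t_0. \tag{10}$$
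In particular, $\operatorname{Var}X^{(i)}=O(1/\nu)$. Taking means in (9) gives $c\,\mathbb EX^{(i)}\to h_i$. For a term of type $i$, the variable $J=\nu\mathcal H_j/\mathcal D_j$ thus converges in distribution to $\mathcal Q^{(i)}+h_i$.

Fix $\eta\in(0,1)$. If the sum in (9) is restricted to terms with $\mathcal D_j\ge\eta\nu$, the calculation in (10) remains valid at $t=\eta\nu t_0$. Therefore
$$\mathbb P(J>L)\le\mathbb P(\mathcal D<\eta\nu)+\mathbb P(\mathcal H>\eta L)\le(1+\nu)\mathbb P(\mathcal D<\eta\nu)+e^{-\eta\nu t_0(\eta L-C)}.$$
Moreover, $\mathbb P(\mathcal D<\eta\nu)\le e^{-\nu(1-\eta+\eta\log\eta)}$. Let $\bar X^{(i)}$ keep only the terms with $J\le L$. Given $\epsilon>0$, choosing $\eta$ small and then $L>1+h_1$ large ensures that, for large $\nu$,
$$\mathbb P(X^{(i)}\ne\bar X^{(i)})\le e^{-(1-\epsilon)\nu}. \tag{11}$$

The compound Poisson formula and bounded convergence give $\nu^{-1}\log\mathbb Ee^{t\nu\bar X^{(i)}}\to\Lambda_i(t)$ for all real $t$. Because this limit is finite and differentiable everywhere, the Gärtner–Ellis theorem [6, Theorem 2.3.6] gives a large deviation principle for $\bar X^{(i)}$ with speed $\nu$ and rate $\Lambda_i^*$.

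The function $\Lambda_i^*$ is convex, is continuous on $(0,\infty)$, and vanishes only at $\Lambda_i'(0)=h_i/c$. The two rates therefore cross at some $\hat x\in(h_2/c,h_1/c)$, with common value $I>0$. Since $\Lambda_1^*(0)=1$, convexity gives $I<1$. Taking $\epsilon<1-I$ in (11), we obtain
$$\mathbb P(X^{(1)}\le\hat x)=e^{-\nu I+o(\nu)},\qquad\mathbb P(X^{(2)}>\hat x)=e^{-\nu I+o(\nu)}.$$
Up to a factor in $[1-s,1]$, these are the two error probabilities at the threshold $c(1-c)\hat x$. At any other threshold, one of them is at least as large. This proves the limit.

Finally, the AM–GM inequality and Jensen's inequality give
$$\Lambda_i(t)+1\ge2\sqrt{\theta(1-\theta)f_1(t)f_2(t)}\ge\sqrt{\theta(1-\theta)}\,\big(2+t(s+h_1+h_2)\big).$$
Hence both rates are at most $1-2\sqrt{\theta(1-\theta)}$ at the point $\sqrt{\theta(1-\theta)}\,(s+h_1+h_2)$. ∎

## 4 A numerical example and the damping factor

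For $a=4$ and $s=0.2$, we have $q\approx0.145$ and $\rho\approx0.289$. At the customary value $c=0.85$, solving (2) gives $\alpha\approx0.66$, $\beta\approx0.99$ and $\gamma(c)\approx0.60$, while $\gamma_0\approx0.64$. At $b=1/n$, the expected error is thus roughly of order $n^{0.40}$ for PageRank Nibble and $n^{0.36}$ for the best monotone rule. With two seed sets it is bounded.

The next lemma shows that a smaller damping factor always gives a better exponent.

**Lemma 6.** *For $d>1$ and $s\in(0,1)$, the function $\gamma$ is strictly decreasing on $(0,1]$, and $\gamma(c)\to\gamma_0$ as $c\to0$.*

*Proof.* Let $\ell=\log(1/c)$ and $\chi(t)=\log\mathbb ED^t$. Then $\chi'$ is positive and strictly increasing, and (2) reads
$$\alpha\ell-\chi(-\alpha)=\log d,\qquad\beta\ell+\chi(\beta)=\log(1/\rho).$$
Implicit differentiation gives
$$\frac{\partial}{\partial\ell}\log\frac\beta\alpha=\frac1{\ell+\chi'(-\alpha)}-\frac1{\ell+\chi'(\beta)}>0.$$
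As $\ell\to\infty$, both exponents tend to zero, so $\alpha\ell\to\log d$ and $\beta\ell\to\log(1/\rho)$. ∎

PageRank Nibble itself attains $\gamma_0$ if $c$ may vanish. Take $c=n^{-k_*-2}$. Vertices of $A_*$ have $H_v\ge(c/n)^{k_*}$, and all others have $H_v\le nc^{k_*+1}<(c/n)^{k_*}$. So $A_*$ is a threshold set, and under (1) Theorem 2 gives
$$\mathbb E\min_{c,x}\operatorname{Err}(\hat{\mathcal C}(x,c))\asymp nb^{\gamma_0}.$$
By Theorem 1(a), any deterministic choice $c\ge c_0>0$ loses a factor of order at least $b^{\gamma(c_0)-\gamma_0}$. This applies to the value of [3, Lemma 3], which maximizes the gap between the mean scores and always exceeds $1/2$.

## 5 Remarks and conclusions

For fixed $a>2$ and small $b$, the error of PageRank Nibble on reachable vertices is governed by rare thin in-neighborhoods, which means and variances do not detect. Tuning the algorithm, or replacing it by another monotone rule, gives at best the exponent $\gamma_0<1$. A second seed set gives the optimal exponent 1 without any tuning, because a thin path reduces both scores by the same factor.

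The effect is strongest at low degrees, since $\gamma(c)\to1$ as $a\to\infty$. It comes on top of the unreachable fraction $q+O(b)$, which can be classified only by using edges in both directions. We have not identified the leading constants in Theorem 1 or treated unequal communities. It would also be interesting to find the exponent when scores are divided by the stationary distribution, as in the directed partitioning algorithm of [5], since such rules are not monotone in our sense.

## References

1. Andersen, R., Chung, F., Lang, K.: Local graph partitioning using PageRank vectors. FOCS (2006)
2. Avrachenkov, K., Kadavankandy, A., Litvak, N.: Mean field analysis of personalized PageRank with implications for local graph clustering. arXiv:1806.07640 (2018)
3. Banerjee, S., Deka, P., Olvera-Cravioto, M.: PageRank Nibble on the sparse directed stochastic block model. arXiv:2303.06699 (2023)
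4. Cai, X.S., Perarnau, G.: Minimum stationary values of sparse random directed graphs. arXiv:2010.07246 (2020)
5. Andersen, R., Chung, F., Lang, K.: Local partitioning for directed graphs using PageRank. WAW (2007)
6. Dembo, A., Zeitouni, O.: Large Deviations Techniques and Applications, 2nd edn. Springer (1998)
7. Jelenković, P.R., Olvera-Cravioto, M.: Implicit renewal theorem for trees with general weights. Stochastic Process. Appl. 122, 3209–3238 (2012)
8. Karp, R.M.: The transitive closure of a random digraph. Random Structures Algorithms 1, 73–93 (1990)
9. Kloumann, I., Ugander, J., Kleinberg, J.: Block models and personalized PageRank. arXiv:1607.03483 (2016)
10. Lee, J., Olvera-Cravioto, M.: PageRank on inhomogeneous random digraphs. arXiv:1707.02492 (2017)
11. Li, P., Chien, E., Milenkovic, O.: Optimizing generalized PageRank methods for seed-expansion community detection. NeurIPS (2019)
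12. Lorden, G.: On excess over the boundary. Ann. Math. Statist. 41, 520–527 (1970)
13. Zhu, Z.A., Lattanzi, S., Mirrokni, V.: A local algorithm for finding well-connected clusters. ICML (2013)
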